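\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,{\rm d}}

\title{Exact minimax risk of plug-in and block-maxima-based\\ density estimation of sample maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic minimax mean integrated squared error, with its exact constant, for estimating the density $f_{(m)}=mfF^{m-1}$ of the maximum of $m=m_n\to\infty$ future observations. The data are either a sample of size $n$ or its maxima over blocks of size $k\le m$. The tail of $F$ is a smooth reference tail with extreme index $\gamma$, for example of Hall, Weibull or bounded type, perturbed by a remainder with $s$ derivatives. If the remainder decays with exponent $\rho>0$ and $m\le n^a$ with $a<1/(1+2\rho)$, the scaled minimax risk is an explicit constant times $m^{-2\rho/(2s+1)}(m/n)^{2s/(2s+1)}$. Slowly decaying remainders are also covered. One plug-in estimator attains this risk without knowing the reference tail, $s$ or $\rho$. Already for $s=2$ it improves on the rate $(m/n)^{4/5}$ of Moriyama's kernel plug-in estimator. The full sample is better than its $m$-block maxima for every $\gamma$, by a constant factor and not, as previously stated, by a rate. For the error over the whole tail and $\gamma>-1$, the factor is $\{(2s+1)/(s+1)\}^{1+\gamma+(1+2\rho)/(2s+1)}$.
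\end{abstract}

\section{Density estimation of sample maximum}
Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function $F$ with density $f$. The target is the sample maximum density ({\it smd}) $f_{(m)}:=mfF^{m-1}$. We describe the tail of $F$ by an unknown reference distribution $F_0$ and a remainder.

\begin{assumption}
$F_0$ has a density $f_0$. For some $u_0>0$, the function $U(u):=F_0^{-1}(1-e^{-u})$ is infinitely differentiable on $[u_0,\infty)$ with $U'>0$. The function $q:=U''/U'$ tends to $\gamma\in\mathbb R$ as $u\to\infty$, and each derivative of $q$ is bounded.
\end{assumption}

\begin{assumption}
$s\ge1$ is an integer. The weight $w$ is a positive nondecreasing $C^1$ function on $[u_0,\infty)$ with $w\to\infty$ and $w'/w\to\rho\in[0,\infty)$.
\end{assumption}

For $F$ without mass to the right of $U(\infty)$, define the remainder $r$ by
$$f(U(u))=f_0(U(u))\{1+r(u)\},\qquad u\ge u_0 .$$
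With derivatives taken in the weak sense, let
\begin{align*}
\cF&:=\Big\{F:\int_{u_0}^\infty w^2\sum_{i=0}^s(r^{(i)})^2\le1\Big\},\\
\cF^+&:=\Big\{F: w^2(u)\int_u^{u+1}\sum_{i=0}^s(r^{(i)})^2\le1\text{ for all }u\ge u_0\Big\}.
\end{align*}
Then $\cF\subset\cF^+$. Other radii are obtained by multiplying $w$ by a constant. Nothing is required of $f$ to the left of $U(u_0)$. The Hall, Weibull and bounded classes studied by Moriyama [1] enter as follows.

\begin{proposition}
Assumption 1 holds if, near the right endpoint, $1-F_0(x)$ equals
\begin{itemize}
\item[\rm(i)] $Ax^{-\alpha}(1+Bx^{-\beta})$ with $A,\alpha,\beta>0$, and then $\gamma=1/\alpha$;
\item[\rm(ii)] $\exp(-Cx^\kappa)$ with $C,\kappa>0$, and then $\gamma=0$;
\item[\rm(iii)] $(x^*-x)^{-\mu}\{D+E(x^*-x)^{\mu\sigma}\}$ with $D>0$ and $\mu,\sigma<0$, and then $\gamma=1/\mu$.
\end{itemize}
It also holds for the Pareto, $t$, Burr, Fr\'echet and reversed Burr distributions. Every $F\in\cF$ satisfies $1-F(U(u))=e^{-u}\{1+o(1/w(u))\}$.
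\end{proposition}

Taking $w\propto e^{\rho u}$ with $\rho=\beta/\alpha$ in (i) and $\rho=-\sigma$ in (iii) gives the remainder orders in Assumption 1 of [1]. In (ii) any $w$ does so.

The data are the maxima $Y_1,\dots,Y_N$ of $N=n/k$ disjoint blocks of size $k$, so $k=1$ is the full sample. Put
$$\nu:=n/m,\qquad a_m:=U'(\ln m),\qquad w_m:=w(\ln m),\qquad b:=\frac{2s}{2s+1}.$$
Here $a_m$ is the usual scale of the maximum. For a nonempty open interval $J\subset(0,\infty)$, the risk of an estimator $\widehat g$ is
$$R_n(\widehat g,F):=a_m\,\E\int_{\cX}(\widehat g-f_{(m)})^2\dd x,\qquad \cX:=\{U(u):u\ge u_0+1,\ me^{-u}\in J\}.$$
The choice $J=(0,\infty)$ gives the whole tail. The choice $J=(\ln\frac{10}{9},\ln10)$ corresponds to the scaled error between the $0.1$ and $0.9$ quantiles of the maximum, which is the criterion in Section 4 of [1].

\begin{assumption}
$m\to\infty$, $\nu\to\infty$, $1\le k\le m$ and $k/m\to\theta\in[0,1]$. If $\inf J=0$, then $\gamma>-1$. If $\sup J=\infty$, then $m/\ln\nu\to\infty$.
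\end{assumption}

Moriyama [1] proposed a kernel plug-in estimator (NE1) and a kernel estimator based on the $m$-block maxima (NE2). He obtained the squared error rate $a_m^{-2}\nu^{-4/5}$ for NE1 and stated that it is faster than the rate of NE2 when $\gamma>-1$. The journal version [2] adds a logarithmic transformation of the data. Moriyama [3] and Sandbichler and Hell [4] studied kernel estimators of $F^m$. Navarro et al.\ [5] studied wavelet plug-in estimators of weighted densities with a fixed weight. Beirlant and Devroye [6] and Novak [7] proved impossibility results for the law of the maximum, and Drees [8] gave minimax bounds for the extreme index. For parametric fits, the efficiency of block maxima was examined by Dombry and Ferreira [9] and by Belzile and Davison [10].

Exact minimax constants originate with Pinsker [11], and their adaptive attainment in density estimation with Efromovich [12]. Closest in spirit to our comparison is Efromovich [13], who compared direct and biased samples through such constants for a fixed target density. We know of no earlier determination of the minimax risk for the {\it smd} with $m\to\infty$.

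Section 2 constructs the estimator and bounds its risk. Section 3 gives the matching lower bound for every block size. Section 4 combines them into the main result, Theorem 3, and compares the full sample with block maxima. All longer proofs are collected in the Appendices.

\section{Adaptive plug-in type of estimation of {\it smd}}
Let $H:=F^k$ and $\ell:=m/k$, so that $f_{(m)}=\ell H^{\ell-1}f_{(k)}$. We estimate $H$ from a small pilot sample, and $f_{(k)}$ by a Fourier series on each of many short cells. The coefficients are shrunk by the blockwise Stein rule (see [12], Rigollet [14] and Efromovich [15]). The cells are joined by smooth windows of the kind introduced by Coifman and Meyer [16].

Put $\lambda:=\ln\nu$, $\delta:=\lambda^{-2}$, $N_0:=\lceil\delta N\rceil$ and $N_1:=N-N_0$. Let $\widehat H$ be the empirical distribution function of $Y_1,\dots,Y_{N_0}$. Let $t_j:=e^{-j\delta}$, and let $j_-,\dots,j_+$ be the integers with $\lambda^{10}/\nu\le t_j\le2\lambda/3$. For $j_-\le j\le j_++2$ define
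$$\hat x_j:=\widehat H^{-1}(e^{-t_j/\ell}),\qquad M_j:=M(t_j),\qquad\text{where } M(t):=\nu\delta te^{-t/\ell}.$$
The ranks of $\hat x_j$ and $\hat x_{j+1}$ differ by about $\delta M_j\to\infty$. Hence these points are almost surely distinct for large $n$, which we assume from now on.

Fix a nondecreasing $C^\infty$ function $\phi$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Set
$$\phi_j(x):=\phi\Big(\frac{x-\hat x_j}{\delta(\hat x_{j+1}-\hat x_j)}\Big),\qquad \chi_j:=\sin\phi_j\,\cos\phi_{j+1}\quad(j_-\le j\le j_+).$$
The window $\chi_j$ vanishes outside the cell $E_j:=[\hat x_j,\ \hat x_{j+1}+\delta(\hat x_{j+2}-\hat x_{j+1})]$, whose length we call $d_j$. No point lies in more than two cells. Moreover $\sum_j\chi_j^2\le1$, with equality on $\widehat\cX:=[\hat x_{j_-+1},\hat x_{j_++1}]$.

With $e_i(z):=\exp(2\pi\sqrt{-1}\,iz)$, the empirical coefficients are
$$y_{ji}:=\frac1{N_1}\sum_{l>N_0}\chi_j(Y_l)\,e_{-i}\Big(\frac{Y_l-\hat x_j}{d_j}\Big),\qquad |i|\le M_j .$$
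Divide these frequencies into bands $B$, namely $\{0\}$ and the nonempty sets $\{i:e^{(l-1)\delta}\le|i|<e^{l\delta},\ |i|\le M_j\}$ for $l\ge1$. Define
$$\widehat V_{jB}:=\frac{|B|}{N_1^2}\sum_{l>N_0}\chi_j^2(Y_l),\qquad \widehat c_{jB}:=\Big(1-\frac{\widehat V_{jB}}{\sum_{i\in B}|y_{ji}|^2}\Big)_+,$$
with $\widehat c_{jB}:=0$ if the denominator vanishes. The estimator is
$$\widetilde f_{(m)}:=1_{\widehat\cX}\;\ell\,\widehat H^{\ell-1}\sum_j\chi_j\widehat h_j,\qquad \widehat h_j(x):=\frac1{d_j}\sum_B\widehat c_{jB}\sum_{i\in B}y_{ji}\,e_i\Big(\frac{x-\hat x_j}{d_j}\Big).$$
It does not depend on $F_0$, $\gamma$, $s$, $w$ or $J$.

Let $P_s:=(2s+1)^{1-b}\{s/(\pi(s+1))\}^b$ be Pinsker's constant, and put
$$\tau:=1+\gamma+\frac{2+\gamma+2\rho}{2s},\qquad I(\theta):=\int_Jt^{\tau-1}e^{-(2+1/s-\theta)t}\dd t,$$
$$R_n^*(\theta):=P_s\,I(\theta)^{b}\;w_m^{-2/(2s+1)}\Big(\frac mn\Big)^{2s/(2s+1)}.$$

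\begin{theorem}
Under Assumptions 1--3, for every $\epsilon>0$,
\begin{align*}
\sup_{F\in\cF}R_n(\widetilde f_{(m)},F)&\le(1+o(1))R_n^*(\theta)+O(\nu^{-1+\epsilon}),\\
\sup_{F\in\cF^+}R_n(\widetilde f_{(m)},F)&=O(R_n^*(\theta)+\nu^{-1+\epsilon}).
\end{align*}
\end{theorem}

\begin{cor}
Let Assumptions 1 and 3 hold, and fix $F$ with $r\in C^s$. For every $\epsilon>0$, the risk $R_n(\widetilde f_{(m)},F)$ is
\begin{itemize}
\item[\rm(a)] $o(\nu^{-b})$ if $r^{(i)}(u)\to0$ for $0\le i\le s$;
\item[\rm(b)] $O(m^{-2\rho/(2s+1)}\nu^{-b}+\nu^{-1+\epsilon})$ if $r^{(i)}(u)=O(e^{-\rho u})$ for $0\le i\le s$, where $\rho>0$;
\item[\rm(c)] $O(\nu^{-1+\epsilon})$ if $F=F_0$, in particular for every distribution named in Proposition 1.
\end{itemize}
\end{cor}

In each case $F\in\cF^+$ for a suitable choice: a sufficiently slowly increasing $w$ in (a), $w\propto e^{\rho u}$ in (b), and arbitrarily large $s$ in (c).

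The bias and variance formulas for NE1 in [1] replace $f$, $f'$ and $f''$ by those of the leading term of the tail. This presupposes the condition in (a) with $s=2$. Thus the rate $\nu^{-4/5}$ is improved under that condition alone, and it is improved by a power in cases (b) and (c).

The same rate is available at a single point, which is the setting of the limit theorems in [1], if $s$ and $w$ are known.

\begin{proposition}
Let Assumptions 1 and 2 hold, and let $r\in C^s$ with $r^{(i)}=O(1/w)$ for $i\le s$. Suppose $m\to\infty$ and $w_m^2\le\nu^{1-\eta}$ for some $\eta\in(0,1)$. Let $\widehat f$ be the kernel estimator of $f$ with bandwidth $a_m(w_m^2/\nu)^{1/(2s+1)}$ and a bounded, compactly supported kernel whose moments of orders $1,\dots,\lceil(2s+1)/\eta\rceil$ vanish. Let $F_n$ be the empirical distribution function. Then, at $x_n:=U(\ln(m/t))$ with fixed $t>0$,
$$a_m^2\{m\widehat f(x_n)F_n^{m-1}(x_n)-f_{(m)}(x_n)\}^2=O_P\big(w_m^{-2/(2s+1)}\nu^{-b}\big).$$
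\end{proposition}

Theorem 1 is proved in Appendix A, and the propositions in Appendix C.

\section{Lower bound for block-maxima-based estimation of {\it smd}}
Define the minimax risk for block size $k$ by
$$\mathcal R_n(k):=\inf_{\widehat g}\sup_{F\in\cF}R_n(\widehat g,F).$$
The infimum is over all estimators based on $Y_1,\dots,Y_N$. These may use $F_0$, $s$, $w$ and $J$. In particular, for $k=1$ they include NE1, NE2 and every parametric fit.

\begin{theorem}
Under Assumptions 1--3, if $\nu/w_m^2\to\infty$, then $\mathcal R_n(k)\ge(1+o(1))R_n^*(\theta)$.
\end{theorem}

The proof, in Appendix B, uses the van Trees inequality (Gill and Levit [17]). This route to Pinsker-type bounds is known from Belitser and Levit [18].

\section{Comparative study}
Note that $R_n^*(\theta)\asymp\nu^{-1}(\nu/w_m^2)^{1/(2s+1)}$. The remainder in Theorem 1 is therefore negligible when
\begin{equation}\label{range}
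w_m^2\le\nu^{1-\eta}\quad\text{for some }\eta>0\text{ and all large }n.
\end{equation}
Since $w_m=m^{\rho+o(1)}$, this holds whenever $m\le n^a$ with $a<1/(1+2\rho)$. Theorems 1 and 2 now give the main result.

\begin{theorem}
Under Assumptions 1--3 and \eqref{range},
$$\mathcal R_n(k)\sim\sup_{F\in\cF}R_n(\widetilde f_{(m)},F)\sim P_s\Big(\int_Jt^{\tau-1}e^{-(2+1/s-\theta)t}\dd t\Big)^{\frac{2s}{2s+1}}w_m^{-\frac2{2s+1}}\Big(\frac mn\Big)^{\frac{2s}{2s+1}}.$$
For $J=(0,\infty)$ the integral equals $\Gamma(\tau)(2+1/s-\theta)^{-\tau}$.
\end{theorem}

\begin{cor}
Under the same conditions, $\mathcal R_n(k)/\mathcal R_n(1)\to\{I(\theta)/I(0)\}^b$. Hence block maxima are asymptotically as good as the full sample if and only if $k=o(m)$. The limit lies between $\exp(b\theta\inf J)$ and $\exp(b\theta\sup J)$ when $\theta>0$. For $J=(0,\infty)$ it equals
$$\Big(1-\frac{s\theta}{2s+1}\Big)^{-\left(1+\gamma+\frac{1+2\rho}{2s+1}\right)}.$$
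\end{cor}

When $\inf J>0$, the corollary holds for every real $\gamma$. The plug-in estimator with $k=1$ then has a smaller maximal risk, by a constant factor, than every estimator based on the $m$-block maxima. The two rates are nevertheless equal. This contrasts with Theorem 4 of the arXiv paper [1] (called Theorem 16 in its text), which asserts a faster rate for NE1 than for NE2. That assertion needs correction.

\begin{proposition}
Let $F(x)=\exp(-x^{-1/\gamma})$ with $\gamma>0$, and let $x_n=m^\gamma x$ with fixed $x>0$. Then NE2 with bandwidth $m^\gamma\nu^{-1/5}$ has mean squared error $O(m^{-2\gamma}\nu^{-4/5})$ at $x_n$. This is the rate given in [1] for NE1 with optimal bandwidths.
\end{proposition}

The bandwidth tends to zero, as [1] requires, for example when $\gamma=1/4$ and $m=n^{1/4}$. The discrepancy comes from the bias factor $\phi_n$ of NE2 in [1]. It contains $m^2$ where differentiation of $F^{m-1}$ gives a term of order $m^2f^2(x_n)$.

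Table 1 illustrates the results for $s=2$.

\begin{table}[h]
\centering
\caption{Exponents of $n$ in the scaled squared error for $s=2$, and the limit of $\mathcal R_n(m)/\mathcal R_n(1)$ for $J=(0,\infty)$ under \eqref{range}. The first row is the pointwise rate of NE1 in [1]. The other rows refer to $\widetilde f_{(m)}$. Entries in parentheses lie outside \eqref{range} and are upper bounds up to an arbitrary $\epsilon$.}
$$\begin{array}{|l|cc|ccc|c|}
\hline
&\gamma&\rho&m=n^{1/4}&m=n^{1/2}&m=n^{3/4}&\text{ratio}\\ \hline
\text{NE1}&&&-3/5&-2/5&-1/5&\\ \hline
\text{Hall, }\alpha=1,\ \beta=1&1&1&-7/10&(-1/2)&(-1/4)&3.77\\
\text{Hall, }\alpha=3,\ \beta=1&1/3&1/3&-19/30&-7/15&(-1/4)&2.34\\
\text{Hall, }\alpha=10,\ \beta=1&1/10&1/10&-61/100&-21/50&-23/100&1.98\\
\text{Weibull class}&0&0&-3/5&-2/5&-1/5&1.85\\
\text{bounded, }\mu=-3,\ \sigma=-1&-1/3&1&-7/10&(-1/2)&(-1/4)&1.91\\ \hline
\end{array}$$
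\end{table}

A restriction like \eqref{range} is necessary for Theorem 3. Suppose $J$ is bounded away from $0$ and $\infty$ and $\nu/w_m^2\to0$. Since $|r|=O(1/w)$ on $\cF$, the nonrandom guess $mf_0F_0^{m-1}$ has risk $O(w_m^{-2})=o(R_n^*(\theta))$. Outside \eqref{range}, Theorem 1 remains valid, but we do not claim that it is optimal. The results are asymptotic, and the logarithmic tuning constants were chosen for the proofs rather than for small samples.

\section*{References}
\begin{enumerate}
\renewcommand{\labelenumi}{[\theenumi]}
\setlength{\itemsep}{0pt}
\item Moriyama, T. (2022), Asymptotic properties of parametric and nonparametric probability density estimators of sample maximum. arXiv:2206.04868.
\item Moriyama, T. (2026), Comparative study on probability density estimators of sample maximum and data transformation. REVSTAT, 24, 191--212.
\item Moriyama, T. (2021), Parametric and nonparametric probability distribution estimators of sample maximum. arXiv:2111.03765.
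\item Sandbichler, M. and Hell, T. (2026), Data driven extreme value distribution estimation: Derivation of the mean integrated squared error, optimal bandwidth selection and stability conditions. arXiv:2605.21416.
\item Navarro, F., Chesneau, C. and Fadili, J. (2012), On adaptive wavelet estimation of a class of weighted densities. arXiv:1207.1056.
\item Beirlant, J. and Devroye, L. (1999), On the impossibility of estimating densities in the extreme tail. Statist. Probab. Lett., 43, 57--64.
\item Novak, S. Y. (2009), Lower bounds to the accuracy of sample maximum estimation. Theory Stoch. Process., 15(2), 156--161.
\item Drees, H. (2001), Minimax risk bounds in extreme value theory. Ann. Statist., 29, 266--294.
\item Dombry, C. and Ferreira, A. (2019), Maximum likelihood estimators based on the block maxima method. Bernoulli, 25, 1690--1723.
\item Belzile, L. R. and Davison, A. C. (2026), How long should a block be? arXiv:2605.12760.
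\item Pinsker, M. S. (1980), Optimal filtering of square-integrable signals in Gaussian noise. Problems Inform. Transmission, 16, 120--133.
\item Efromovich, S. (1985), Nonparametric estimation of a density of unknown smoothness. Theory Probab. Appl., 30, 557--568.
\item Efromovich, S. (2004), Density estimation for biased data. Ann. Statist., 32, 1137--1161.
\item Rigollet, P. (2006), Adaptive density estimation using the blockwise Stein method. Bernoulli, 12, 351--370.
\item Efromovich, S. (2008), Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. Ann. Statist., 36, 1127--1155.
\item Coifman, R. R. and Meyer, Y. (1991), Remarques sur l'analyse de Fourier \`a fen\^etre. C. R. Acad. Sci. Paris, 312, 259--261.
\item Gill, R. D. and Levit, B. Y. (1995), Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. Bernoulli, 1, 59--79.
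\item Belitser, E. N. and Levit, B. Y. (1995), On minimax filtering over ellipsoids. Math. Methods Statist., 4, 259--273.
\end{enumerate}

\section*{Appendix A: Proof of Theorem 1}
Write $g:=f_{(m)}$, $h:=f_{(k)}$, $T:=-m\ln F=-\ell\ln H$ and $\widehat T:=-\ell\ln\widehat H$. A point $x=U(u)$ is also labelled by $t=me^{-u}$, and $\langle t\rangle:=t\vee t^{-1}$. From now on $c$ and $C$ are generic positive constants, and $\iota>0$ is fixed and as small as needed. All estimates are uniform in $F\in\cF^+$, in the cell, and in the pilot sample on the event $\Omega$ defined below.

\subsection*{A.1 Tail estimates}
The Sobolev inequality on $[u,u+1]$ gives $|r(u)|\le C/w(u)$. Hence $1-F(U(u))\sim e^{-u}$ as $u\to\infty$. By monotonicity of $F$, for all $u\ge u_0$,
\begin{equation}\label{tail}
ce^{-u}\le1-F(U(u))\le Ce^{-u},\qquad c(T\wedge1)\le t\le CT .
\end{equation}
Integrating $q$ and $w'/w$ from $u$ to $\ln m$ gives, for all $u\ge u_0$,
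\begin{equation}\label{potter}
a_m/U'(u)\le Ct^\gamma\langle t\rangle^\iota,\qquad w_m/w(u)\le Ct^\rho\langle t\rangle^\iota .
\end{equation}
The two ratios converge to $t^\gamma$ and $t^\rho$ locally uniformly in $t>0$. Since $g=t(1+r)F^{m-1}/U'(u)$,
\begin{equation}\label{mass}
a_mg^2\,|{\rm d}x|\le Ct^{1+\gamma}\langle t\rangle^\iota F^{2m-2}\,|{\rm d}t|,\qquad F^m\le e^{-ct}.
\end{equation}
In particular $a_m\int_\cX g^2=O(1)$.

\subsection*{A.2 The pilot sample}
On $\mathcal T:=[\lambda^{10}/(2\nu),\,2\lambda/3+1]$ we have $\nu\ge M(t)\ge\nu\delta te^{-t}\ge\lambda^8/3$ for large $n$.

\begin{lemma}
There is an event $\Omega$, determined by the pilot sample, with $P(\Omega^c)\le C\nu e^{-\lambda^2/2}$, on which
$$|\widehat T-T|\le C\lambda TM(T)^{-1/2}\ \text{ wherever }T\in\mathcal T,\qquad T(\hat x_j)=t_j\{1+O(\lambda^{-3})\}.$$
\end{lemma}

\begin{proof}
By Bernstein's inequality, the bound
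$$|\widehat H-H|\le\lambda\{H(1-H)/N_0\}^{1/2}+\lambda^2/N_0$$
fails at a given point with probability at most $2e^{-\lambda^2/2}$. Let $\Omega$ be the event that it holds at the $O(\nu)$ levels of $H$ that are multiples of $1/N_0$ and at least $1-\lambda/\ell$. By monotonicity it then holds, up to a constant factor, wherever $T\in\mathcal T$. Using $1-H\le T/\ell$ and $N_0\ge\delta\nu\ell$, we obtain
$$\ell\,|\widehat H/H-1|\le CT\{\lambda M(T)^{-1/2}+\lambda^2M(T)^{-1}\}\le C\lambda TM(T)^{-1/2}=O(T\lambda^{-3})=o(1).$$
Taking logarithms gives the first claim. For a large constant $C'$, it follows that $\widehat T>t_j$ where $T=t_j(1+C'\lambda^{-3})$, and $\widehat T<t_j$ where $T=t_j(1-C'\lambda^{-3})$. This gives the second claim.
\end{proof}

Until A.5 we condition on a pilot sample in $\Omega$. Call $j$ \emph{active} if $E_j$ meets $\cX$, and put $u_j:=\ln(m/t_j)$.

On $[\hat x_j,\hat x_{j+2}]$, Lemma 1 gives $T=t_j\{1+O(\delta)\}=t_j+o(1)$. For active $j$, Assumption 3 implies $t_j/m\to0$. By \eqref{tail} this interval then lies in the range of $U$, and $u\to\infty$ on it. There $T\sim me^{-u}$ and ${\rm d}\ln T/{\rm d}u\to-1$. Hence $u=u_j+o(1)$, and consecutive cut points are at $u$-distance $\delta(1+o(1))$. As $q$ is bounded, we obtain on $E_j$
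\begin{equation}\label{cell}
\begin{gathered}
d_j\sim\hat x_{j+1}-\hat x_j\sim\hat x_{j+2}-\hat x_{j+1}\sim\delta U'(u_j),\qquad N_1d_jh\sim M_j,\\
a_md_jg^2\sim\delta\omega_j,\qquad\text{where }\ \omega_j:=t_j^2e^{-2t_j}a_m/U'(u_j).
\end{gathered}
\end{equation}
Lemma 1 also gives, on $E_j$,
\begin{equation}\label{weight}
|(\widehat H/H)^{\ell-1}-1|\le C\lambda^2M_j^{-1/2}=o(1).
\end{equation}

\subsection*{A.3 The risk on one cell}
Fix an active $j$ and write $x=\hat x_j+d_jz$ with $z\in[0,1]$. Let
$$p(z):=d_jh(x),\quad \widehat p(z):=d_j\widehat h_j(x),\quad \chi(z):=\chi_j(x),\quad \bar p:=\sup p,\quad \vartheta_i:=\int_0^1\chi p\,e_{-i}.$$
By \eqref{cell}, $p\sim\bar p\sim M_j/N_1$.

\begin{lemma}
For a band $B$, let $y:=(y_{ji})_{i\in B}$, $\vartheta:=(\vartheta_i)_{i\in B}$ and $\widehat c:=\widehat c_{jB}$. Then
$$\E|\widehat cy-\vartheta|^2\le(1+o(1))\min_{0\le v\le1}\Big\{(1-v)^2|\vartheta|^2+v^2\frac{|B|\bar p}{N_1}\Big\}+\frac{C\lambda\bar p}{N_1}.$$
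\end{lemma}

\begin{proof}
The vector $y$ is the mean of $N_1$ independent copies $\Phi_l$ of a vector $\Phi\in\mathbb C^B$ with mean $\vartheta$. Use the real inner product on $\mathbb C^B$. Parseval's identity gives $\E\langle\Phi,v\rangle^2\le\bar p|v|^2$ for every vector $v$.

Write $|y|^2=S+\widehat V$, where $\widehat V=\widehat V_{jB}$ and $S:=N_1^{-2}\sum_{l\ne l'}\langle\Phi_l,\Phi_{l'}\rangle$. Put
$$\bar S:=\E S=(1-1/N_1)|\vartheta|^2,\qquad V:=\E\widehat V=\E|\Phi|^2/N_1\le|B|\bar p/N_1 .$$
The variance formula for $U$-statistics and the bound $|B|\le2M_j\le CN_1\bar p$ yield
$$\operatorname{Var}S\le\frac{4\bar p|\vartheta|^2+2\bar pV}{N_1},\qquad\operatorname{Var}\widehat V\le\frac{|B|V}{N_1^2}\le\frac{C\bar pV}{N_1}.$$
Thus $\Delta:=|S-\bar S|+|\widehat V-V|$ satisfies $\E\Delta^2\le C(\bar S+V)\bar p/N_1$.

Let $c^*:=\bar S/(\bar S+V)$. If $y\ne0$, then $\widehat c=S_+/(S_++\widehat V)$. Bringing the two fractions to a common denominator gives
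$$|\widehat c-c^*|\le\frac{\Delta}{\max(S_++\widehat V,\ \bar S+V)}.$$
Since $|y|^2\le S_++\widehat V$, it follows that $\E|(\widehat c-c^*)y|^2\le\E\Delta^2/(\bar S+V)\le C\bar p/N_1$. Also $c^*$ minimizes $(1-v)^2\bar S+v^2V$, so
$$\E|c^*y-\vartheta|^2\le(1-c^*)^2|\vartheta|^2+c^{*2}V\le\frac{N_1}{N_1-1}\min_v\{(1-v)^2|\vartheta|^2+v^2V\}.$$
Combine the two bounds by
\begin{equation}\label{young}
|x+x'|^2\le(1+\lambda^{-1})|x|^2+(1+\lambda)|x'|^2.
\end{equation}
\end{proof}

The next lemma is the source of the gain in rate: high frequencies see the remainder but not the reference tail. Put $K_0:=\nu^\epsilon$ and
$$Q_j:=\int_{U^{-1}(E_j)}\Big\{\chi_j^2(U(u))\,(r^{(s)})^2+\delta\sum_{i=0}^s(r^{(i)})^2\Big\}\dd u .$$
Since $w(u_j)\to\infty$, we have $\int_{U^{-1}(E_j)}\sum_i(r^{(i)})^2=o(1)$, and so $Q_j=o(1)$.

\begin{lemma}
$\displaystyle\bar p^{-2}\sum_{|i|>K_0}(2\pi i)^{2s}|\vartheta_i|^2\le\mathcal Q:=(1+o(1))\delta^{2s-1}Q_j+\nu^{-1}.$
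\end{lemma}

\begin{proof}
Let $\|\cdot\|_{(i)}$ be the norm of the $L^2$ Sobolev space of order $i$ on $[0,1]$. Regard $u=U^{-1}(\hat x_j+d_jz)$ as a function of $z$. Then $u'\sim\delta$ and $u''=-q(u)u'^2$, so by induction every derivative of $u$ is $O(\delta)$. The chain rule, a change of variables and $\sup|r\circ u|=o(1)$ give
\begin{equation}\label{rnorm}
\|r\circ u\|_{(s)}=o(1),\qquad\|r^{(i)}\circ u\|_{(s-i)}\le C\delta^{-1}Q_j^{1/2}\quad(0\le i\le s).
\end{equation}

Put $\psi:=e^{-u}u'$, $F_*(z):=F(\hat x_j)+\int_0^z\psi$ and $p_*:=k\psi F_*^{k-1}$. We have $\psi'/\psi=-(1+q(u))u'$, $k\psi=O(\delta t_j)=o(1)$ and $F_*\to1$. Hence $k\psi$, $1/F_*$ and $(\ln p_*)'$ are bounded, as is each of their derivatives. Because $F(x)=F_*(z)+\int_0^z\psi\,(r\circ u)$,
$$p=p_*(1+r\circ u)(1+\Psi),\qquad\Psi:=(1+\Xi/k)^{k-1}-1,\qquad\Xi:=\frac1{F_*}\int_0^zk\psi\,(r\circ u).$$
The map $v\mapsto(1+v/k)^{k-1}-1$ vanishes at $0$, and each of its derivatives is bounded on $[-\frac12,\frac12]$ uniformly in $k$. The chain rule and the Sobolev inequality therefore give
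\begin{equation}\label{psinorm}
\|\Psi\|_{(s+1)}\le C\|\Xi\|_{(s+1)}\le C\|r\circ u\|_{(s)}.
\end{equation}
In particular $p_*\sim\bar p$. The smooth function $\zeta:=\chi p_*/\bar p$ satisfies $\zeta^{(i)}=O(\delta^{-i})$ for each $i$, and it vanishes with all derivatives at $0$ and $1$. By Leibniz's rule,
$$(\chi p/\bar p)^{(s)}=\zeta^{(s)}+\zeta(1+\Psi)(u')^s\,(r^{(s)}\circ u)+W.$$
Each of the finitely many terms of $W$ has two factors. The first is smooth, vanishes at $0$ and $1$, and has $C^1$ norm $O(\delta^{-s-1})$. The second is $r^{(i)}\circ u$ with $i<s$, or $\Psi^{(l)}$ with $l\le s$, or a product of one of each. The Sobolev space of order one is an algebra, so \eqref{rnorm} and \eqref{psinorm} give $\|W\|_{(1)}\le C\delta^{-s-2}Q_j^{1/2}$.

We now bound the $L^2$ norms of the projections of the three terms onto the frequencies $|i|>K_0$.
\begin{itemize}
\item For $\zeta^{(s)}$ the norm is at most $C_L\delta^{-s-L}K_0^{-L}$ for every $L$, and hence at most $\nu^{-1}$.
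\item For the middle term it is at most the full norm, which is at most $(1+o(1))\delta^{s-1/2}Q_j^{1/2}$.
\item For $W$ it is at most $\|W\|_{(1)}/K_0=o(\delta^sQ_j^{1/2})$.
\end{itemize}
Adding these bounds and squaring proves the lemma.
\end{proof}

We claim that
\begin{equation}\label{onecell}
\bar p^{-2}\,\E\int_0^1(\widehat p-\chi p)^2\le(1+o(1))P_s(\delta^{2s-1}Q_j)^{1-b}M_j^{-b}+CK_0/M_j .
\end{equation}
Apply Parseval's identity and Lemma 2. There are $O(\lambda^3)$ bands, so the remainders in Lemma 2 contribute $O(\lambda^4/M_j)$. If $M_j<K_0$, take $v=0$ in every band. The other terms then total at most $1+o(1)$, and \eqref{onecell} holds.

If $M_j\ge K_0$, define $K$ by $(2\pi K)^{2s+1}=\pi(s+1)(2s+1)\mathcal QM_j/s$. Then $K\le M_j$ for large $n$. Let $i_B:=\min_{i\in B}|i|$. Take $v=1$ if $i_B\le K_0$, and $v=(1-(i_B/K)^s)_+$ otherwise. By Lemma 3, the bias terms, including those with $|i|>M_j$, total at most $(2\pi K)^{-2s}\mathcal Q$. Since $i_B\ge e^{-\delta}|i|$ on $B$,
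$$\sum_Bv^2|B|\le3K_0+2e^\delta K\int_0^1(1-z^s)^2\dd z=3K_0+\frac{4s^2e^\delta K}{(s+1)(2s+1)}.$$
Our choice of $K$ gives
$$\frac{\mathcal Q}{(2\pi K)^{2s}}+\frac{4s^2K}{(s+1)(2s+1)M_j}=P_s\mathcal Q^{1-b}M_j^{-b}.$$
The term $\nu^{-1}$ in $\mathcal Q$ adds at most $P_s\nu^{b-1}M_j^{-b}\le P_s/M_j$. This proves \eqref{onecell}.

\subsection*{A.4 Summation over the cells}
On $\widehat\cX$ we have $\sum\chi_j^2=1$. The Cauchy--Schwarz inequality gives there
$$(\widetilde f_{(m)}-g)^2\le\sum_j1_{E_j}(\ell\widehat H^{\ell-1}\widehat h_j-\chi_jg)^2.$$
On $E_j$,
$$\ell\widehat H^{\ell-1}\widehat h_j-\chi_jg=g\Big[(\widehat H/H)^{\ell-1}\,\frac{\widehat p-\chi p}{p}+\chi\{(\widehat H/H)^{\ell-1}-1\}\Big].$$
By \eqref{cell}, \eqref{weight}, \eqref{young} and \eqref{onecell}, the conditional risk on $\cX\cap\widehat\cX$ is at most
\begin{equation}\label{sum}
(1+o(1))P_s\nu^{-b}\sum_j\omega_jQ_j^{1-b}\Big(\frac{\delta e^{t_j/\ell}}{t_j}\Big)^b+\frac{CK_0}{\nu}\sum_j\frac{\omega_je^{t_j/\ell}}{t_j}.
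\end{equation}
The sums run over active $j$, for which $t_j$ is within a factor $1+o(1)$ of a point of $J$. By \eqref{potter}, the terms of the second sum are at most $Ct_j^{1+\gamma}\langle t_j\rangle^\iota e^{-t_j}$. By Assumption 3 that sum is $O(1/\delta)$.

By H\"older's inequality, the first sum is at most
$$\Big(\sum_jw^2(u_j)Q_j\Big)^{1-b}w_m^{-2(1-b)}I_n^b,\qquad I_n:=\delta\sum_j\omega_j^{1/b}\,\frac{e^{t_j/\ell}}{t_j}\Big(\frac{w_m}{w(u_j)}\Big)^{1/s}.$$
As a function of $t=t_j$, the summand of $I_n$ converges locally uniformly to $t^\tau e^{-(2+1/s-\theta)t}$. It is dominated by $Ct^\tau\langle t\rangle^{C\iota}e^{-t}$, and $\tau>0$ if $\inf J=0$. Since $\ln t_j$ has spacing $\delta$, we obtain $I_n\le I(\theta)+o(1)$.

For $F\in\cF$, use $w(u)\sim w(u_j)$ on the $j$th cell, $\sum\chi_j^2\le1$, and the fact that each point lies in at most two cells. These give
$$\sum_jw^2(u_j)Q_j\le(1+o(1))(1+2\delta).$$
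So \eqref{sum} is at most $(1+o(1))R_n^*(\theta)+O(\lambda^2\nu^{-1+\epsilon})$.

For $F\in\cF^+$, summing over unit intervals of $u$ gives instead $\sum_j\langle t_j\rangle^{-\iota}w^2(u_j)Q_j\le C$. H\"older's inequality then puts an extra factor $\langle t_j\rangle^{\iota/(2s)}$ into $I_n$, which remains bounded. So \eqref{sum} is $O(R_n^*(\theta)+\lambda^2\nu^{-1+\epsilon})$.

On $\cX\setminus\widehat\cX$ the estimator vanishes, and we use \eqref{mass}. To the left of $\widehat\cX$ we have $T\ge2\lambda/3-1$. Hence $F^{2m-2}=F^{3m/2}F^{m/2-2}\le C\nu^{-1}e^{-ct}$, and the contribution is $O(1/\nu)$. To the right of $\widehat\cX$ we have $t\le C\lambda^{10}/\nu$. For large $n$ this region meets $\cX$ only if $\inf J=0$. Then $\gamma>-1$, and the contribution is $O(\lambda^{10}/\nu)$.

\subsection*{A.5 The exceptional event}
Now condition on an arbitrary pilot sample. Put $\Pi_j:=\int_{E_j}h$ and $\Theta_j:=T(\hat x_j)+1/T(\hat x_{j+2})\ge2$. Then $\ell\Pi_j\le T(\hat x_j)\le\Theta_j$, $\ell\le N_1$ and $\E|y_{ji}|^2\le\Pi_j^2+\Pi_j/N_1$. Each cell has at most $3\nu$ frequencies, so
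$$a_m\,\E\int_\cX\widetilde f_{(m)}^{\,2}\le C\nu\sum_{j\text{ active}}\Theta_j\,\frac{a_m\ell\Pi_j}{d_j}.$$
For active $j$, choose $U(u)\in E_j$ with $u\ge u_0+1$. By \eqref{tail}, its label satisfies $\langle t\rangle\le C\Theta_j$. If $E_j\subset[U(u-1),U(u+1)]$, then $\ell\Pi_j/d_j\le\sup_{E_j}mf\le Ct/U'(u)$. Otherwise $d_j\ge cU'(u)$, and $\ell\Pi_j/d_j\le C\Theta_j/U'(u)$. In both cases \eqref{potter} gives $a_m\ell\Pi_j/d_j\le C\Theta_j^{|\gamma|+2}$.

By R\'enyi's representation of exponential order statistics, $T(\hat x_j)$ is distributed as $\sum_{l=l_j}^{N_0}(\ell/l)\mathcal E_l$. Here $l_j:=\lceil N_0e^{-t_j/\ell}\rceil$ and the $\mathcal E_l$ are independent standard exponential variables. The coefficients lie in $[1/\nu,1]$, and the number of terms lies between $M_j\to\infty$ and $\nu$. Comparison with a gamma variable gives $\E\Theta_j^L=O(\nu^L)$ for each fixed $L>0$.

There are $O(\lambda^3)$ cells, and $a_m\int_\cX g^2=O(1)$. By the Cauchy--Schwarz inequality and Lemma 1, the event $\Omega^c$ therefore contributes at most $\nu^Ce^{-\lambda^2/4}=o(1/\nu)$ to the risk. Since $\epsilon$ was arbitrary, Theorem 1 follows. \qed

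\section*{Appendix B: Proof of Theorem 2}
We use the following form of the van Trees inequality [17]. Let a real parameter $\vartheta$ have a compactly supported $C^1$ prior density with Fisher information $\mathcal I_0$. Let the model be regular with Fisher information $\mathcal I(\vartheta)$, and let $\psi$ be $C^1$. Then every estimator $\widehat\psi$ satisfies
$$\E\{\widehat\psi-\psi(\vartheta)\}^2\ge\frac{\{\E\psi'(\vartheta)\}^2}{\E\mathcal I(\vartheta)+\mathcal I_0}.$$
Below, for each $n$, the likelihood ratios are polynomials in the parameter with bounded coefficients and are bounded away from zero. Regularity is therefore immediate. The cell notation in this appendix is independent of Appendix A.

\subsection*{B.1 The prior}
Put $v:=u-\ln m$, so that $t=e^{-v}$. Fix $\iota\in(0,1/4)$. Fix finitely many disjoint intervals $\Delta_j=(v_j,v_j+d)$ whose closures lie in $\{v:e^{-v}\in J\}$. Define
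$$\omega_j:=\inf_{\Delta_j}t^{2+\gamma}e^{-2t},\qquad n_j:=\nu\sup_{\Delta_j}te^{-\theta t},\qquad W_j:=w_m^2\sup_{\Delta_j}t^{-2\rho}.$$
Choose $Q_j$ proportional to $(\omega_j/W_j)^{1/b}/n_j$, with $\sum_jW_jQ_j=1-\iota$. Define $D_j$ by
$$D_j^{2s+1}=\frac{\pi(s+1)(2s+1)Q_jn_j}{sd}.$$
Then $D_j\asymp D:=(\nu/w_m^2)^{1/(2s+1)}\to\infty$ and $R_n^*(\theta)\asymp D/\nu$.

Let $\chi_j\in C_c^\infty(\Delta_j)$ take values in $[0,1]$ and equal $1$ on $\Delta_j$ outside a set of length $\iota d$. For the frequencies $\xi_i:=\pi i/d$ in $[\iota D_j,D_j)$, set
$$e_{ji}:=\sqrt{2/d}\,\cos(\xi_i(v-v_j))1_{\Delta_j},\qquad S_{ji}:=\sqrt{2/d}\,\chi_j\frac{\sin(\xi_i(v-v_j))}{\xi_i},\qquad\varphi_{ji}:=S_{ji}'-S_{ji}.$$
The $e_{ji}$ are orthonormal, $S_{ji}=O(1/D)$ and $\varphi_{ji}=\chi_je_{ji}+O(1/D)$. Define $F_\vartheta$ by
$$F_\vartheta(U(u)):=1-e^{-u}+e^{-u}\sum_{j,i}\vartheta_{ji}S_{ji}(v),$$
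and by $F_\vartheta=F_0$ elsewhere. Its remainder is $r=\sum\vartheta_{ji}\varphi_{ji}$.

Let the $Z_{ji}$ be independent with a common symmetric, compactly supported $C^1$ density that has variance $1$ and Fisher information at most $1+\iota$. A smoothly truncated and rescaled normal density has these properties. The prior is
$$\vartheta_{ji}:=\varsigma_{ji}Z_{ji},\qquad\varsigma_{ji}^2:=\{(D_j/\xi_i)^s-1\}/n_j=O(1/\nu).$$
On its support, $\sup|r|\le CD\nu^{-1/2}\le C\nu^{-1/6}$. Hence $F_\vartheta$ is a distribution function for large $n$.

\subsection*{B.2 The prior concentrates on $\cF$}
Write $\int w^2\sum_{l\le s}(r^{(l)})^2=Z^{\mathsf T}AZ$, where $A$ is nonnegative definite. We have $w^2\le(1+o(1))W_j$ on $\Delta_j$ and $\sum_{l\le s}\int(\varphi_{ji}^{(l)})^2\le(1+o(1))\xi_i^{2s}$. A Riemann sum gives
$$\operatorname{tr}A\le(1+o(1))\sum_jW_j\frac{dD_j^{2s+1}}{\pi n_j}\int_0^1(z^s-z^{2s})\dd z=(1+o(1))\sum_jW_jQ_j=1-\iota+o(1).$$
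Leibniz's rule and the orthogonality of the sines and of the cosines give $\|r^{(l)}\|_2\le CD^l|\vartheta|$. So the operator norm of $A$ is at most $Cw_m^2D^{2s}/\nu=C/D$, and
$$\operatorname{Var}(Z^{\mathsf T}AZ)\le C\operatorname{tr}A^2\le C/D.$$
By Chebyshev's inequality, $P(F_\vartheta\notin\cF)\to0$.

For $l\in\{k,m\}$, the maximum of $l$ observations has, in the coordinate $v$ and on $\bigcup_j\Delta_j$, the density
$$G_l=le^{-u}(1+r)F_\vartheta^{l-1}=(1+o(1))\,(l/m)\,te^{-lt/m}.$$
Elsewhere its density does not depend on $\vartheta$. The $L^2$ distance of $G_m$ from its value at $\vartheta=0$ is at most
$$C\Big(\|r\|_2+\Big\|\sum\vartheta_{ji}S_{ji}\Big\|_2\Big)\le C|\vartheta|\le C(D/\nu)^{1/2}.$$
Thus all targets in the support of the prior lie in a ball of $L^2(\cX,a_m{\rm d}x)$ with squared radius $O(D/\nu)$. Projecting an estimator onto this ball does not increase its loss at these targets, and it makes the loss $O(D/\nu)$. The event $F_\vartheta\notin\cF$ then contributes $o(D/\nu)$. Consequently $\mathcal R_n(k)$ is at least the Bayes risk minus $o(R_n^*(\theta))$.

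\subsection*{B.3 The Bayes risk}
Uniformly on the support of the prior,
$$\frac{\partial\ln G_l}{\partial\vartheta_{ji}}=\frac{\varphi_{ji}}{1+r}+\frac{(l-1)e^{-u}S_{ji}}{F_\vartheta}=\chi_je_{ji}+o(1)1_{\Delta_j}.$$
Take $l=k$ and use $Nk/m=\nu$. The Fisher information of $Y_1,\dots,Y_N$ about $\vartheta_{ji}$ is then at most $(1+o(1))n_j$. Taking $l=m$ shows that the functional $\psi_{ji}:=\int e_{ji}G_m/(te^{-t})\dd v$ satisfies
$$\partial\psi_{ji}/\partial\vartheta_{ji}=\int\chi_je_{ji}^2+o(1)\ge1-2\iota+o(1).$$

Given an estimator $\widehat g$, define $\widehat\psi_{ji}$ in the same way with $\widehat g(U(u))U'(u)$ in place of $G_m$. Since $a_m/U'(u)\to t^\gamma$, Bessel's inequality gives
$$a_m\int_\cX(\widehat g-f_{(m)})^2\ge(1+o(1))\sum_j\omega_j\sum_i(\widehat\psi_{ji}-\psi_{ji})^2.$$
Apply the van Trees inequality to $\vartheta_{ji}$, conditionally on the other coordinates:
$$\E(\widehat\psi_{ji}-\psi_{ji})^2\ge\frac{(1-2\iota)^2+o(1)}{(1+\iota)(n_j+\varsigma_{ji}^{-2})}=\frac{(1-2\iota)^2+o(1)}{1+\iota}\cdot\frac{1-(\xi_i/D_j)^s}{n_j}.$$
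Another Riemann sum gives
$$\sum_i\frac{1-(\xi_i/D_j)^s}{n_j}\ge(1-2\iota+o(1))\frac{s\,dD_j}{\pi(s+1)n_j}=(1-2\iota+o(1))P_sQ_j^{1-b}(d/n_j)^b.$$
By the choice of $Q_j$, the Bayes risk is therefore at least
$$\Big\{\frac{(1-2\iota)^3(1-\iota)^{1-b}}{1+\iota}+o(1)\Big\}P_s\Big(\sum_j\frac{d\,\omega_j^{1/b}}{n_jW_j^{1/(2s)}}\Big)^b.$$
The last sum, multiplied by $\nu w_m^{1/s}$, does not depend on $n$. It can be made arbitrarily close to $I(\theta)$ by letting the $\Delta_j$ form a fine partition of a large compact subinterval of $\{v:e^{-v}\in J\}$. Let $n\to\infty$, then refine and enlarge the partition, and finally let $\iota\to0$. This proves Theorem 2. \qed

\section*{Appendix C: Proofs of the propositions}
\begin{proof}[Proof of Proposition 1]
In (ii), $U(u)=(u/C)^{1/\kappa}$ and $q(u)=(1/\kappa-1)/u$. In every other case the tail has the form $1-F_0=e^{-ay}\Phi(e^{-a'y})$, with $a,a'>0$ and $\Phi$ smooth and positive near $0$. Here $y=\ln x$ for heavy tails and $y=-\ln(x^*-x)$ for bounded ones.

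Thus $u=ay-\ln\Phi(e^{-a'y})$. The inverse function $y(u)$ has $y'\to1/a$, and all its higher derivatives tend to zero. Now $q=\pm y'+y''/y'$, with the plus sign for heavy tails, and Assumption 1 follows.

For $F\in\cF$, the integral of $w^2(r^2+r'^2)$ over $[u,u+1]$ tends to zero. The Sobolev inequality gives $r=o(1/w)$. Integrating $e^{-u}(1+r)$ gives the last statement.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Put $u(z):=U^{-1}(x_n+a_mz)$. We have $u'(0)\to t^\gamma$ and $u''=-q(u)u'^2$. So on a fixed neighbourhood of $0$, each derivative of $u$ is bounded uniformly in $n$. There
$$ma_mf(x_n+a_mz)=me^{-u}u'+me^{-u}u'\,(r\circ u).$$
The first term has bounded derivatives of each order. The $s$th derivative of the second is $O(1/w_m)$.

Let $h_n:=(w_m^2/\nu)^{1/(2s+1)}$ and $L:=\lceil(2s+1)/\eta\rceil$, so that $h_n^L\le1/\nu$. By Taylor's formula, $ma_m\widehat f(x_n)$ has bias $O(h_n^L+h_n^s/w_m)$. Its variance is $O(1/(\nu h_n))$. Its mean squared error is therefore $O(w_m^{-2/(2s+1)}\nu^{-b})$. Finally, $m\{F_n(x_n)-F(x_n)\}$ has variance $O(1/\nu)$, so $F_n^{m-1}(x_n)/F^{m-1}(x_n)=1+O_P(\nu^{-1/2})$. The claim follows.
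\end{proof}

\begin{proof}[Proof of Proposition 3]
By max-stability, the $\nu$ rescaled block maxima $m^{-\gamma}Y_i$ have distribution $F$, and $f_{(m)}(x_n)=m^{-\gamma}f(x)$. So NE2 at $x_n$ equals $m^{-\gamma}$ times the ordinary kernel estimator of $f(x)$ from $\nu$ observations with bandwidth $\nu^{-1/5}$. The kernel in [1] is a bounded symmetric density with finite second moment, and $f$ and $f''$ are bounded on $\mathbb R$. Hence the squared bias and the variance of this ordinary estimator are both $O(\nu^{-4/5})$.
\end{proof}

\end{document}
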